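\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:} }{\hfill$\Box$\vspace{3mm}}
\numberwithin{equation}{section}
\newcommand{\be}{{\bf e}}
\newcommand{\bP}{{\bf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\rank}{{\rm rank}\,}
\newcommand{\diag}{{\rm diag}}

\begin{document}

\title{\bf Rank and Order of Positive Doubly Stochastic Matrices With Prescribed Nonzero Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ranks and orders that are possible when a positive doubly stochastic matrix is constructed from its nonzero eigenvalues. Johnson, Laffey and Loewy proved in 1996 that the nonzero spectrum of a symmetric nonnegative matrix of rank $k$ can be realized by such a matrix of order $k(k+1)/2$. We show that this bound is optimal up to a constant factor: for $k\ge11$, there is a symmetric positive doubly stochastic matrix of rank at most $k$ whose nonzero spectrum has no symmetric nonnegative realization of order less than $k^2/72$. Without symmetry, we prove a low-rank version of the Boyle--Handelman theorem. For lists of bounded length with positive power sums and a fixed spectral gap, the least rank $r$ of a positive doubly stochastic realization and the least order $N$ of a nonnegative realization satisfy $N^{1/2}\le r\le CN^{1-\kappa}$, where $C,\kappa>0$ depend only on the length and the gap. If also the power sums of degree at least three are bounded away from zero, then $r$ equals $N^{1/2}$ up to a logarithmic factor.
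\end{abstract}

\section{Introduction}
An inverse eigenvalue problem asks for a matrix of a given structure with given spectral data \cite{CG05}. For positive doubly stochastic matrices, Wang, Zhao and Bai \cite{WZB20} developed Riemannian Newton-CG methods whose input is a complete realizable spectrum. They ended by asking for a method that finds a solution of low rank when only several nonzero eigenvalues are given. The underlying problem is the following.

{\bf Low-rank PDStIEP.} {\em Given a list $\La=(\la_1,\ldots,\la_k)$ of nonzero complex numbers, find a positive doubly stochastic matrix of small rank whose nonzero eigenvalues are $\la_1,\ldots,\la_k$.}

Neither the rank nor the order is part of the data, so any method has to choose both. This paper is concerned with which choices can succeed.

Solvability without a rank constraint is understood. Boyle and Handelman \cite{BH91} characterized the nonzero spectra of primitive matrices, and Chuysurichay \cite{C14} showed that, for positive trace, they can be realized by positive doubly stochastic matrices. Laffey \cite{L12} gave a constructive proof for lists with positive power sums. His matrices are unreduced Hessenberg matrices, so their rank is at least their order minus one. The inequalities of Loewy and London \cite{LL78} and Johnson \cite{J81} show that the order cannot be bounded in terms of $k$, even for $k=3$. Conversely, Laffey and \v{S}migoc \cite{LS18} bounded the order that is needed by a quadratic function of the rank.

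For a symmetric solution the rank is exactly $k$, and the question is the order. Johnson, Laffey and Loewy \cite{JLL96} proved that order $k(k+1)/2$ suffices whenever a symmetric nonnegative realization exists. Laffey and \v{S}migoc \cite{LS07} showed that adding a zero can help. In \cite{LS18} they recorded the belief that the quadratic bound is not tight, and noted that no list was known to need three or more zeros.

We prove two results. The first, Theorem \ref{thm:sym}, shows that quadratically many zeros can be necessary, so the order of growth in \cite{JLL96} cannot be improved. The lists that we construct have nonsymmetric realizations of linear order. The proof couples many pentagons weakly and shows that the spectrum forces every pair of them to use a vertex of its own.

The second result, Theorems \ref{thm:gen} and \ref{thm:sqrt}, concerns general lists with positive power sums, with the length and the spectral gap fixed. Every such list has a positive doubly stochastic realization whose rank is polynomially smaller than the least possible order. If the power sums of degree at least three are bounded away from zero, we determine the least rank up to a logarithmic factor. The proof is constructive. It matches finitely many power sums with matrices that come from supermajority voting, and then removes the unwanted eigenvalues at a small cost in rank.

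We use the following notation. A vector of ones is denoted by $\be$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\rho(\cdot)$ stand for the Euclidean or spectral norm, the Frobenius norm and the spectral radius. A matrix {\em realizes} $\La$ if its nonzero eigenvalues, with algebraic multiplicities, form the list $\La$. We put $s_j=\sum_i\la_i^j$. The graph of a symmetric matrix has an edge for each nonzero entry.

In Section \ref{sec:2} we reduce the problem to one about nonnegative matrices. Section \ref{sec:3} treats symmetric realizations and Section \ref{sec:4} treats realizations of low rank. Sections \ref{sec:5} and \ref{sec:6} contain examples and concluding remarks.

\section{Reformulation}\label{sec:2}
Let $N(\La)$ be the least order of a nonnegative matrix realizing $\La$, and let $r(\La)$ be the least rank of a positive doubly stochastic matrix realizing $\La$. If all $s_j$ are positive, define
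\[
J(\La)=\sup_{a\ge1,\ m\ge2}\Big(\frac{s_a^m}{s_{am}}\Big)^{1/(m-1)}.
\]
The two lemmas of this section are essentially known. We include the proofs because we need to follow the rank. The first comes from \cite{J81,LL78} and from the Carath\'eodory argument of \cite{JLL96,LS18}.

\begin{lemma}\label{lem:lower}
If $\La$ has a positive doubly stochastic realization, then $J(\La)\le N(\La)\le r(\La)^2$.
\end{lemma}
\begin{proof}
If $A\ge0$ has order $n$, then $\tr A^{am}\ge\sum_x((A^a)_{xx})^m\ge n^{1-m}(\tr A^a)^m$. This gives the first inequality. If $A$ has rank $r$, write $A_{xy}=p_x^Tq_y$ with $p_x,q_y\in\R^r$. The nonzero spectrum of $A$ is that of $\sum_xq_xp_x^T$. By Carath\'eodory's theorem this sum equals $\sum_{x\in S}w_xq_xp_x^T$ with $w_x\ge0$ and $|S|\le r^2$. Then $(A_{xy}w_y)_{x,y\in S}$ has the same nonzero spectrum.
\end{proof}

The second combines Brauer's rank-one perturbation \cite{B52} with the state splitting of \cite{C14}.

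\begin{lemma}\label{lem:ds}
Let $A\ge0$ realize $(\rho,\la_2,\ldots,\la_k)$, where $\rho=\rho(A)<1$. Then $(1,\la_2,\ldots,\la_k)$ is realized by a positive stochastic matrix of the same order as $A$. It is also realized, in every sufficiently large order, by a positive doubly stochastic matrix of rank at most $\rank A+2$. If $A$ is symmetric and irreducible, the doubly stochastic matrices can be taken symmetric.
\end{lemma}
\begin{proof}
Replace $A$ by the direct sum of the diagonal blocks $A_i$ of its Frobenius normal form. This does not increase the rank. After a diagonal similarity, $A_i\be=\rho_i\be$, where we order the blocks so that $\rho_1=\rho$. Add $\rho-\rho_i$ to the first entry of each row of block $i$. The matrix stays block triangular and now has row sums $\rho$. Adding $(1-\rho)\be\be^T/\be^T\be$ replaces the eigenvalue $\rho$ by $1$. We obtain a positive stochastic matrix $A'$ of rank at most $\rank A+2$.

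Let $\pi$ be the stationary vector of $A'$. For large $n$ choose a probability vector $\pi'=(n_i/n)$ near $\pi$, with positive integers $n_i$, and put $S=I+\be(\pi'-\pi)^T$. Then $A''=S^{-1}A'S$ is positive and stochastic with stationary vector $\pi'$. Replace the index $i$ by $n_i$ copies, and put $A''_{ij}/n_j$ in every position of block $(i,j)$. The result is doubly stochastic, and the rank and nonzero spectrum are unchanged.

In the symmetric case let $p>0$ be the unit Perron vector and $A'=A+(1-\rho)pp^T$. Choose an orthogonal $O$ near $I$ with $Op=(\sqrt{n_i/n})$. Take $FOA'O^TF^T$, where the columns of $F$ are the normalized indicator vectors of the blocks.
\end{proof}

\section{The order of symmetric realizations}\label{sec:3}
We begin with the main result of this section.

\begin{theorem}\label{thm:sym}
For every integer $t\ge2$ there is a list $\La$ of at most $6t-1$ nonzero real numbers such that
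\begin{itemize}
\item[\rm(i)] $\La$ is realized by symmetric positive doubly stochastic matrices of all large orders;
\item[\rm(ii)] $\La$ is realized by a positive stochastic matrix of order $6t-1$;
\item[\rm(iii)] every symmetric nonnegative matrix realizing $\La$ has order at least $\binom t2+4t$.
\end{itemize}
\end{theorem}

Take $t=\lfloor(k+1)/6\rfloor$ with $k\ge11$. Together with \cite{JLL96}, the theorem shows that the largest order needed for a symmetric nonnegative realization of at most $k$ nonzero eigenvalues lies between $k^2/72$ and $k(k+1)/2$.

\subsection{The construction}
Let $P$ be the adjacency matrix of the pentagon on $\Z_5$, and let $u_a$ $(a\in\Z_5)$ be the unit vectors of $\R^5$. The eigenvalues of $P$ are $2$ and the double eigenvalues $\mu=(\sqrt5-1)/2$ and $\mu'=-(\sqrt5+1)/2$. Its inverse is the circulant with first row $\frac12(1,1,-1,-1,1)$. The extremal role of this spectrum in the symmetric problem is discussed in \cite{S26}.

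Put $\omega_a=(\cos\frac{2\pi a}5,\sin\frac{2\pi a}5)^T$ and $\Omega=[\omega_0,\ldots,\omega_4]$. Then $\Omega P=\mu\Omega$ and $\Omega\Omega^T=\frac52I_2$. Let $\bP=I_t\otimes P$. For a symmetric matrix $E$ with $5\times5$ blocks $E_{ij}$, $1\le i,j\le t$, define
\[
X(E)=(\be^TE_{ij}\be)\in\R^{t\times t},\qquad Y(E)=(\Omega E_{ij}\Omega^T)\in\R^{2t\times2t}.
\]
By first-order perturbation theory, the eigenvalues of a symmetric matrix $\bP+\delta E+o(\delta)$ near $2$ and near $\mu$ are, respectively,
\begin{equation}\label{eq:first}
2+\tfrac15\delta\,\la_j(X(E))+o(\delta)\qquad\mbox{and}\qquad \mu+\tfrac25\delta\,\la_j(Y(E))+o(\delta).
\end{equation}

Let $D$ be the symmetric $5\times5$ matrix supported on the edges of the pentagon with $D_{a,a+1}=\frac15\cos\varphi_a$, where $\varphi_a=2\pi(2a+1)/5$. Since
\[
\omega_a\omega_{a+1}^T+\omega_{a+1}\omega_a^T=\cos\tfrac{2\pi}5\,I_2+\begin{bmatrix}\cos\varphi_a&\sin\varphi_a\\ \sin\varphi_a&-\cos\varphi_a\end{bmatrix},
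\]
we have $\be^TD\be=0$ and $\Omega D\Omega^T=\omega_0\omega_0^T-\frac12I_2$. Hence $E^*=I_t\otimes D+(\be\be^T-I_t)\otimes u_0u_0^T$ satisfies
\begin{equation}\label{eq:target}
X(E^*)=\be\be^T-I_t,\qquad Y(E^*)=\be\be^T\otimes\omega_0\omega_0^T-\tfrac12I_{2t}.
\end{equation}

We now couple $t$ pentagons along the shift graph of Erd\H{o}s and Hajnal \cite{EH68}. Take disjoint sets $U_{i,a}$ $(1\le i\le t,\ a\in\Z_5)$, where $U_{i,0}=\{(i,j):i\le j\le t\}$ and the other sets are singletons. Let $F$ have as columns their normalized indicator vectors $f_{i,a}$. For $2\le j\le t$ let $g_j$ have the entry $|U_{i,0}|^{1/2}$ at $(i,j)$ for each $i<j$, and zeros elsewhere. Define
\[
A_\epsilon=F\big(I_t\otimes(P+\epsilon D)\big)F^T+\epsilon\sum_{j=2}^t\big(g_jf_{j,0}^T+f_{j,0}g_j^T\big).
\]

\begin{lemma}\label{lem:A}
For small $\epsilon>0$ the matrix $A_\epsilon$ is symmetric, nonnegative and irreducible, and it is a sum of $6t-1$ nonnegative matrices of rank one. Moreover $\tr A_\epsilon=\tr A_\epsilon^3=0$. Up to errors $O(\epsilon^2)$, its eigenvalues are those of $\bP+\epsilon E^*$ together with zeros.
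\end{lemma}
\begin{proof}
Nonnegativity and irreducibility are clear. The terms with right factor $f_{i,a}^T$ combine into $5t$ matrices of rank one, and $t-1$ terms remain.

The graph has no loops. A vertex in $U_{i,a}$ with $a\ne0$ lies on no triangle, because its neighbours form the independent set $U_{i,a-1}\cup U_{i,a+1}$. A triangle would therefore meet $U_{i,0}$, $U_{j,0}$ and $U_{l,0}$ with $i<j<l$. Its vertex in $U_{i,0}$ would have to be both $(i,j)$ and $(i,l)$, which is impossible.

Finally $F^TA_\epsilon F=\bP+\epsilon E^*$. The compression of $A_\epsilon$ to the orthogonal complement of the range of $F$ is zero, and the off-diagonal block is $O(\epsilon)$. As $\bP$ is invertible, this block changes the eigenvalues by $O(\epsilon^2)$.
\end{proof}

\subsection{The structure of an arbitrary realization}
Fix $n$. In this subsection we assume that, for a sequence $\epsilon\to0^+$, there are symmetric nonnegative $n\times n$ matrices $B=B_\epsilon$ with the nonzero spectrum of $A_\epsilon$. We pass to subsequences freely. Thus we may assume that the graph of $B$ is fixed and that every bounded quantity below converges. In particular $B\to B_0$. Implied constants may depend on $t$, $n$ and the sequence.

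Since $\tr B=\tr B^3=0$, the graphs of $B$ and $B_0$ have no loops and no triangles.

\begin{lemma}\label{lem:limit}
The graph of $B_0$ has exactly $t$ components that contain an edge. Each has the nonzero spectrum of $P$ and contains a $5$-cycle.
\end{lemma}
\begin{proof}
The nonzero spectrum of $B_0$ is that of $\bP$. Suppose that $2,\mu,\mu'$ have multiplicities $p,q,q'$ in such a component. Its trace is zero and $\sqrt5$ is irrational, so $q=q'=2p$. The Perron root is simple, so $p=1$. Since $\tr P^5>0$, the component has a closed walk of length five. In the absence of loops and triangles, this is a $5$-cycle.
\end{proof}

Choose a $5$-cycle $(h_{i,a})_{a\in\Z_5}$ in the $i$th component, and let $H$ be the set of these $5t$ vertices. The cycles have no chords in the graph of $B$. Any positive weights on an odd cycle are obtained from unit weights by a unique positive diagonal congruence. Therefore
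\[
B[H,H]=\Delta(\bP+\Gamma)\Delta,
\]
where $\Delta$ is diagonal with a positive definite limit, and $\Gamma$ has zero diagonal blocks and tends to zero. For every vertex $x$ put
\[
b_x=\Delta^{-1}B[H,x]\ge0,\qquad v_x=\bP^{-1}b_x,
\]
with blocks $b_{x,i},v_{x,i}\in\R^5$. As there are no triangles, we can fix $a(x,i)\in\Z_5$ such that
\[
b_{x,i}=\alpha_{x,i}\,u_{a(x,i)-1}+\beta_{x,i}\,u_{a(x,i)+1},\qquad \alpha_{x,i},\beta_{x,i}\ge0.
\]
We do not know in advance that $B$ converges at the rate $\epsilon$. We therefore measure the coupling by
\[
\delta=\epsilon+\max_x\max_{i\ne j}\|b_{x,i}\|\,\|b_{x,j}\|,
\]
which tends to zero. Let $\Sigma=\sum_xv_xv_x^T$.

\begin{lemma}\label{lem:est}
We have $\Gamma=O(\delta)$, $\Sigma\to I$, and
\begin{align}
B_{xy}&=v_x^T(\bP-\Gamma)v_y+O(\delta^2),\label{eq:gram}\\
v_{x,i}&=\alpha_{x,i}\,u_{a(x,i)}+O(\delta),\label{eq:pure}\\
v_{x,i}^TPv_{y,i}&=O(\delta^2)\qquad\mbox{unless } a(x,i)-a(y,i)=\pm1.\label{eq:nonadj}
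\end{align}
\end{lemma}
\begin{proof}
For $x=h_{i,a}$ the norm $\|b_{x,i}\|$ is bounded below, so $b_{x,j}=O(\delta)$ for $j\ne i$. This gives $\Gamma=O(\delta)$. By Lemma \ref{lem:A}, $B$ is within $O(\epsilon^2)$ of a matrix of rank $5t$. Also $B[H,H]$ has a bounded inverse. Hence $B_{xy}=b_x^T(\bP+\Gamma)^{-1}b_y+O(\epsilon^2)$, and expanding the inverse gives \eqref{eq:gram}.

Take $y=x$ in \eqref{eq:gram}. We have $B_{xx}=0$, and $v_x^T\Gamma v_x=O(\delta^2)$ because $\Gamma$ has zero diagonal blocks. The formula for $P^{-1}$ now gives
\[
\tfrac12\sum_i(\alpha_{x,i}-\beta_{x,i})^2=v_x^T\bP v_x=O(\delta^2).
\]
With $a=a(x,i)$ we have $v_{x,i}=\alpha_{x,i}u_a+(\beta_{x,i}-\alpha_{x,i})P^{-1}u_{a+1}$, so \eqref{eq:pure} follows. Moreover
\[
v_{x,i}^TPv_{y,i}=\alpha_{x,i}\,u_a^Tb_{y,i}+(\beta_{x,i}-\alpha_{x,i})\,u_{a+1}^Tv_{y,i}.
\]
If $a(y,i)\ne a\pm1$, the first term is zero and both factors of the second are $O(\delta)$. This is \eqref{eq:nonadj}.

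By \eqref{eq:pure} and the definition of $\delta$, each $v_x$ tends to a nonnegative multiple of a unit coordinate vector. So $\Sigma$ tends to a diagonal matrix, which is positive definite because of the vertices in $H$. Let $W=\diag(w_a)$ be its $i$th block. By \eqref{eq:gram}, $W^{1/2}PW^{1/2}$ has the nonzero spectrum of the $i$th component of $B_0$, which is that of $P$. Comparing determinants and Frobenius norms gives $\prod_aw_a=1$ and $\sum_aw_aw_{a+1}=5$. By the arithmetic--geometric mean inequality all $w_aw_{a+1}$ equal $1$. Hence $W=I$.
\end{proof}

Let $V_{i,a}$ be the set of vertices $x$ for which $v_{x,i}\to\eta_xu_a$ with $\eta_x>0$. These sets are disjoint, $h_{i,a}\in V_{i,a}$, and $\sum_{x\in V_{i,a}}\eta_x^2=1$. Call the remaining vertices {\em light}; for them $v_x\to0$. For $x\in V_{i,a}$ and $j\ne i$ we have $v_{x,j}=O(\delta)$, and we write $\lim v_{x,j}/\delta=\eta_x\xi_{x,j}$. Put $\bar\Gamma=\lim\Gamma/\delta$.

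Let $x\in V_{i,a}$ and $y\in V_{j,b}$ with $i\ne j$. By \eqref{eq:gram},
\begin{equation}\label{eq:pi}
\pi_{xy}:=\lim\frac{B_{xy}}{\delta\eta_x\eta_y}=\xi_{x,j}^TPu_b+u_a^TP\xi_{y,i}-\bar\Gamma_{ij}(a,b)\ \ge0.
\end{equation}
For $i\ne j$ define the nonnegative $5\times5$ matrices
\[
Q_{ij}(a,b)=\sum_{x\in V_{i,a}}\sum_{y\in V_{j,b}}\eta_x^2\eta_y^2\pi_{xy},\qquad
L_{ij}=\lim\frac1\delta\sum_{x\ {\rm light}}\alpha_{x,i}\alpha_{x,j}\,u_{a(x,i)}u_{a(x,j)}^T,
\]
and $K_{ij}=Q_{ij}+PL_{ij}$. The next lemma shows that these matrices govern the eigenvalues to first order.

\begin{lemma}\label{lem:E}
There is a symmetric matrix $E$ such that the $5t$ eigenvalues of $B$ that do not tend to zero are those of $\bP+\delta E$, up to $o(\delta)$. The matrices $X=X(E)$ and $Y=Y(E)$ satisfy
\begin{equation}\label{eq:XY}
X_{ij}=\be^TK_{ij}\be,\quad Y_{ij}=\Omega K_{ij}\Omega^T\quad(i\ne j),\qquad 2\,\tr Y_{ii}=\mu X_{ii}.
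\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:gram}, these eigenvalues are those of $T=\Sigma^{1/2}(\bP-\Gamma)\Sigma^{1/2}$, up to $O(\delta^2)$. The off-diagonal part $\Sigma_o=\Sigma-\bigoplus_i\Sigma_{ii}$ is $O(\delta)$, and $\Sigma\to I$. Hence
\[
T=\bigoplus_iT_i+\tfrac12(\bP\Sigma_o+\Sigma_o\bP)-\Gamma+o(\delta),\qquad T_i=\Sigma_{ii}^{1/2}P\Sigma_{ii}^{1/2}\to P.
\]
By Weyl's inequalities and Lemma \ref{lem:A}, the eigenvalues of $T_i$ are within $O(\delta)$ of those of $P$. Choosing convergent eigenbases, we get $T_i=O_i(P+\delta E_{ii}+o(\delta))O_i^T$ with orthogonal $O_i\to I$. Thus $T$ is orthogonally similar to $\bP+\delta E+o(\delta)$, where
\[
E_{ij}=\tfrac12(P\bar\Sigma_{ij}+\bar\Sigma_{ij}P)-\bar\Gamma_{ij},\qquad \bar\Sigma_{ij}=\lim\Sigma_{ij}/\delta\qquad(i\ne j).
\]
Put $S_{ij}=\sum_a\sum_{x\in V_{i,a}}\eta_x^2u_a\xi_{x,j}^T$. From \eqref{eq:pure} and \eqref{eq:pi} we obtain
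\[
\bar\Sigma_{ij}=S_{ij}+S_{ji}^T+L_{ij},\qquad Q_{ij}=S_{ij}P+PS_{ji}^T-\bar\Gamma_{ij}.
\]
After compression to an eigenspace of $P$, left and right multiplication by $P$ have the same effect. So $E_{ij}$ and $K_{ij}$ have the same compressions, which gives the first two identities.

By \eqref{eq:nonadj}, $\tr T_i=\sum_xv_{x,i}^TPv_{x,i}=O(\delta^2)$ and
\[
\tr T_i^3=\sum_{x,y,z}(v_{x,i}^TPv_{y,i})(v_{y,i}^TPv_{z,i})(v_{z,i}^TPv_{x,i})=O(\delta^2),
\]
since no three elements of $\Z_5$ are pairwise adjacent. Therefore $\tr E_{ii}=\tr(P^2E_{ii})=0$. These are two independent linear equations for the traces $(d_2,d_\mu,d_{\mu'})$ of the compressions of $E_{ii}$ to the eigenspaces of $P$. As $\tr P=\tr P^3=0$, their solutions are the multiples of $(2,2\mu,2\mu')$. So $d_\mu=\mu d_2$, where $d_2=\frac15X_{ii}$ and $d_\mu=\frac25\tr Y_{ii}$.
\end{proof}

The spectrum now forces each pentagon to meet all the others in the same class.

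\begin{lemma}\label{lem:force}
There are $a_1,\ldots,a_t\in\Z_5$ such that $Q_{ij}(a_i,a_j)>0$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Let $\tau=\lim\epsilon/\delta\in[0,1]$. By \eqref{eq:first} and Lemmas \ref{lem:A} and \ref{lem:E}, $X$ and $Y$ have the spectra of $\tau X(E^*)$ and $\tau Y(E^*)$.

Suppose that $\tau=0$. Then $X=0$, so all $K_{ij}$, $L_{ij}$ and $\pi_{xy}$ vanish. For $x\in V_{i,a}$ and $j\ne i$, \eqref{eq:pi} with $y=h_{j,b}$ gives $b_{x,j}=o(\delta)$. For light $x$, $L_{ij}=0$ and \eqref{eq:pure} give $\|b_{x,i}\|\|b_{x,j}\|=o(\delta)$. The definition of $\delta$ then yields $\delta=o(\delta)$, a contradiction.

So $\tau>0$. By \eqref{eq:target},
\[
X=\tau(ww^T-I),\qquad Y=\tau(zz^T-\tfrac12I),\qquad \|w\|^2=\|z\|^2=t,
\]
where $w\in\R^t$ and $z$ has blocks $z_i\in\R^2$. Since $K_{ij}\ge0$ and $\|\omega_a\omega_b^T\|_F=1$, \eqref{eq:XY} gives
\[
\|z_i\|\,\|z_j\|\le w_iw_j\quad(i\ne j),\qquad \|z_i\|^2-1=\tfrac\mu2(w_i^2-1).
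\]
Squaring the inequalities and summing gives $\sum_i\|z_i\|^4\ge\sum_iw_i^4$, that is,
\[
\sum_i(\|z_i\|^2-1)^2\ge\sum_i(w_i^2-1)^2 .
\]
As $|\mu|<2$, we conclude that $w_i^2=\|z_i\|^2=1$ for all $i$, and that $X_{ij}=\tau$ for $i\ne j$. Thus
\[
z_iz_j^T=\sum_{a,b}\tau^{-1}K_{ij}(a,b)\,\omega_a\omega_b^T
\]
expresses a matrix of Frobenius norm one as a convex combination of such matrices. So $K_{ij}(a,b)>0$ implies $\omega_a=\pm z_i$ and $\omega_b=\pm z_j$. No two of the $\omega_a$ are parallel. Hence $z_i$ determines an index $a_i$, and $K_{ij}=\tau u_{a_i}u_{a_j}^T$. A nonzero column of $PL_{ij}$ has at least two positive entries. Therefore $L_{ij}=0$ and $Q_{ij}=K_{ij}$.
\end{proof}

We are ready to prove Theorem \ref{thm:sym}.

\vspace{3mm}
\begin{proof}[Proof of Theorem \ref{thm:sym}]
We first show that the assumption of this subsection implies $n\ge\binom t2+4t$. Write $V_i=V_{i,a_i}$. By \eqref{eq:pi} and Lemma \ref{lem:force}, on $V_i\times V_j$ we have $\pi_{xy}=\phi(x)+\psi(y)\ge0$ for some functions $\phi,\psi$, and $\pi$ is not identically zero. If $\phi$ is not constant, a maximizer of $\phi$ is adjacent in $B$ to all of $V_j$. If $\psi$ is not constant, a maximizer of $\psi$ is adjacent to all of $V_i$. If both are constant, all these edges are present.

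So we can assign to each pair $\{i,j\}$ a vertex of one of $V_i,V_j$ that is adjacent to the whole of the other. If $x\in V_i$ were assigned to both $\{i,j\}$ and $\{i,l\}$, it would form a triangle with an edge between $V_j$ and $V_l$. The $\binom t2$ assigned vertices are therefore distinct. They also differ from the $4t$ vertices $h_{i,a}$ with $a\ne a_i$. This proves the bound.

Put $n_0=\binom t2+4t-1$. We can now fix a small $\epsilon$ for which the nonzero spectrum $(\rho,\la_2,\ldots,\la_k)$ of $A_\epsilon$, with $\rho=\rho(A_\epsilon)$, has no symmetric nonnegative realization of order $n_0$. By compactness, the same is true of $(\rho',\la_2,\ldots,\la_k)$ for some $\rho'>\rho$. Let $\La=(1,\la_2/\rho',\ldots,\la_k/\rho')$. Smaller matrices can be padded with zeros, so (iii) holds.

Lemma \ref{lem:ds}, applied to $A_\epsilon/\rho'$, gives (i). By Lemma \ref{lem:A}, $A_\epsilon=UV$ with $U,V\ge0$ and inner dimension $6t-1$. Hence $k\le6t-1$, and Lemma \ref{lem:ds} applied to $VU/\rho'$ gives (ii).
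\end{proof}

\section{Realizations of low rank}\label{sec:4}
Fix $k\ge1$ and $0<\theta<1$. Let $\mathcal L(k,\theta)$ be the set of lists of at most $k$ nonzero numbers that are closed under conjugation and satisfy
\[
\la_1=1,\qquad|\la_i|\le\theta\quad(i\ge2),\qquad s_j>0\quad(j\ge1).
\]
For such a list $s_j\to1$, so $1\le J(\La)<\infty$. The main results of this section are the following.

\begin{theorem}\label{thm:gen}
There are $C,\kappa>0$, depending only on $k$ and $\theta$, such that every $\La\in\mathcal L(k,\theta)$ is realized, in every sufficiently large order, by a positive doubly stochastic matrix of rank at most $CJ(\La)^{1-\kappa}$. In particular,
\[
N(\La)^{1/2}\le r(\La)\le CN(\La)^{1-\kappa}.
\]
\end{theorem}

\begin{theorem}\label{thm:sqrt}
Let $\La\in\mathcal L(k,\theta)$ satisfy $s_j\ge\eta>0$ for all $j\ge3$. Then, with $J=J(\La)$,
\[
J^{1/2}\le N(\La)^{1/2}\le r(\La)\le CJ^{1/2}\log(2J),
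\]
where $C$ depends only on $k$, $\theta$ and $\eta$.
\end{theorem}

In Theorem \ref{thm:sqrt} we have $s_1^2/s_2\le J\le\max\{s_1^2/s_2,\,k^2/\eta\}$. So the first two power sums determine the least rank up to a logarithmic factor.

\subsection{Low-rank matrices without short cycles}
A large value of $J$ calls for a matrix with a large diagonal and few short cycles. Matrices with nonzero diagonal and no $2$-cycles are known as fooling-set matrices. Real ones of order $n$ and rank $O(n^{1/2})$ were found in \cite{FHLT}, and zero-one ones of rank $n^{1/2+o(1)}$ come from \cite{SA15}. We need nonnegative bounded entries, and we must also exclude longer cycles. For this we use the classical fact that a large supermajority admits no short voting cycles \cite{G79}.

\begin{lemma}\label{lem:vote}
For each $m\ge2$ there is $c_m\ge1$ with the following property. For every integer $q\ge1$ there is a matrix $M$ of order $n_0=q^{2m}$ with entries in $[0,c_m]$ such that
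\[
\rank M\le c_mn_0^{1-1/m},\qquad \tr M^j=n_0\quad(1\le j\le m).
\]
\end{lemma}
\begin{proof}
Index $M$ by the vectors $x\in\Z^{2m+1}$ with coordinate sum zero and $0\le x_1,\ldots,x_{2m}<q$. Put
\[
u(x,y)=\#\{i:x_i<y_i\},\qquad M_{xy}=\prod_{l=1}^{2m-2}\Big(1-\frac{u(x,y)}l\Big).
\]
Then $M_{xx}=1$. For $x\ne y$ we have $u(x,y)\ge1$. So $M_{xy}=0$ unless $u(x,y)\ge2m-1$, in which case $M_{xy}>0$. Along such an arc at most two coordinates fail to increase. Along a cycle, each of the $2m+1$ coordinates must fail to increase at least once. Hence every cycle other than a loop has more than $m$ arcs, which gives the traces.

Finally, $M_{xy}$ is a polynomial of degree $2m-2$ in the indicators of the events $x_i<y_i$. Each monomial depends on at most $2m-2$ coordinates of $x$, so it defines a matrix of rank at most $(2mq)^{2m-2}$.
\end{proof}

\subsection{Removing the unwanted eigenvalues}
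As in \cite{BH91,KOR00}, we work with matrices over a polynomial ring. The additional point here is that the degrees are kept logarithmic. For a power series $\phi=\sum_j\phi_jz^j$ put $|\phi|_R=\sum_j|\phi_j|R^j$. This norm is submultiplicative. Our first step approximates an analytic matrix by a polynomial one without changing the determinant.

\begin{lemma}\label{lem:approx}
Let $1<R<R_1<R_2$ and $0<\vartheta<1$, and let $k,\ell\ge1$ be integers. Let
\[
H(z)=\begin{bmatrix}*&*\\ *&I_r-zG\end{bmatrix},\qquad G\in\R^{r\times r},\quad R_2\|G\|\le\vartheta,
\]
where the entries of the first row and column are real power series with $|\cdot|_{R_2}\le\Xi$, $\Xi\ge1$. Suppose that $f=\det H$ is a polynomial of degree at most $k$. Then for $0<\delta\le\frac12$ there is a real polynomial matrix $K$ of degree at most $C\log(r\Xi/\delta)$ such that $\det K=f$ and every entry of $K-H$ is divisible by $z^\ell$ and has $|\cdot|_R\le\delta$. Here $C$ depends only on $R,R_1,R_2,\vartheta,k,\ell$.
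\end{lemma}
\begin{proof}
Gaussian elimination, starting from the last index, gives
\[
H=\mathcal U\,\diag(g_0,g_1,\ldots,g_r)\,\mathcal V,
\]
with $\mathcal U$ unit upper triangular and $\mathcal V$ unit lower triangular. For $|z|\le R_2$, every trailing principal block of $I_r-zG$ has an inverse of norm at most $1/(1-\vartheta)$. So on this disc $g_i$ and $1/g_i$ are $O(1)$ for $i\ge1$, while $g_0$ and the entries of $\mathcal U,\mathcal V$ are $O(r\Xi^2)$. By Cauchy's estimates the same bounds hold in the norm $|\cdot|_{R_1}$.

Let $D\ge\ell$ be an integer, and let a tilde denote the Taylor polynomial of degree $D$. Put $\gamma=\max\{R_1/R_2,(R/R_1)^{1/2}\}<1$. Call a series {\em small} if it is divisible by $z^\ell$ and has $|\cdot|_R\le(2r\Xi)^{O(1)}\gamma^D$. The truncation errors are $O(r\Xi^2\gamma^D)$ even in $|\cdot|_{R_1}$. We assume that $D$ is at least a large constant times $\log(2r\Xi)$. Then
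\[
F_0=f\Big/\prod_{i=1}^r\tilde g_i=g_0\prod_{i=1}^r(g_i/\tilde g_i)
\]
satisfies $|F_0|_{R_1}=O(r\Xi^2)$, and $F_0-g_0$ is small.

Let $\sigma=(RR_1)^{-D/2}z^D$, which is small. For $0\le i<r$ let $c_i$ consist of the terms of $F_i$ of degree less than $D+\ell$, and put
\[
F_{i+1}=(F_i-c_i)\,\tilde g_{i+1}/\sigma.
\]
Finally put $c_r=F_r$. Each $F_{i+1}$ is divisible by $z^\ell$, and
\[
|F_{i+1}|_{R_1}\le O(1)\,(R/R_1)^{D/2}\,|F_i|_{R_1},
\]
where the factor multiplying $|F_i|_{R_1}$ is less than one. Hence $c_1,\ldots,c_r$ are small. So is $c_0-g_0$, since $|F_0-c_0|_R\le(R/R_1)^D|F_0|_{R_1}$.

The series $f_i=F_i\prod_{l>i}\tilde g_l$ satisfy $f_0=f$ and
\begin{equation}\label{eq:rec}
f_i=c_i\prod_{l>i}\tilde g_l+\sigma f_{i+1}\qquad(0\le i<r).
\end{equation}
By induction $f_i$ is a polynomial of degree at most $(r-i+1)D+\ell+k$. In particular $c_r=f_r$ is a polynomial of degree at most $D+\ell+k$. Define
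\[
K_0=\begin{bmatrix}c_0&c_1&\cdots&c_r\\-\sigma&\tilde g_1\\&\ddots&\ddots\\&&-\sigma&\tilde g_r\end{bmatrix},\qquad K=\tilde{\mathcal U}K_0\tilde{\mathcal V}.
\]
Expansion along the first row and \eqref{eq:rec} give
\[
\det K=\det K_0=\sum_{i=0}^rc_i\sigma^i\prod_{l>i}\tilde g_l=f .
\]
The degree of $K$ is at most $3D+\ell+k$, and the entries of $K-H$ are small. It remains to take $D$ to be a sufficiently large multiple of $\log(r\Xi/\delta)$, rounded up.
\end{proof}

The next proposition is related to the submatrix theorem of \cite{BH91}, but it controls the rank.

\begin{proposition}\label{prop:complete}
There are $L\ge2$ and $C$, depending only on $k$ and $\theta$, with the following property. Let $\La$ be a list of at most $k$ nonzero numbers, closed under conjugation, with $\la_1=1$ and $|\la_i|\le\theta$ for $i\ge2$. Let $B\ge0$ have order $n$, and suppose that
\begin{equation}\label{eq:hyp}
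\tr B^j=s_j\quad(1\le j\le L),\qquad \tr B^j\le\theta^j\quad(j>L).
\end{equation}
Then $\La$ is realized by a nonnegative matrix of rank at most $C(1+\rank B)\log(2n)$.
\end{proposition}
\begin{proof}
Put $\ell=L+1$, $R=(2\ell)^{1/\ell}$, $R_1=\theta^{-1/4}$ and $R_2=\theta^{-1/2}$. We take $L$ so large that $R<R_1$. Let
\[
f=\prod_i(1-\la_iz),\qquad p=\frac f{\det(I-zB)},\qquad d=1-\frac{z^\ell}{2\ell}=1-\Big(\frac zR\Big)^\ell.
\]
For any series $\phi$, the coefficient of $z^j$ in $\phi/d$ has modulus at most $R^{-j}|\phi|_R$. We use this fact repeatedly.

{\em Step 1: a scalar series with positive coefficients.} Consider the Weierstrass elementary factor $W=(1-z)\exp(\sum_{j\le L}z^j/j)$. By \eqref{eq:hyp}, $p=We^\psi$, where $\psi=\sum_{j>L}\psi_jz^j$ and $|\psi_j|\le k\theta^j$. Since $W'=-z^L\exp(\sum_{j\le L}z^j/j)$, we have $W=1-\sum_{j\ge\ell}c_jz^j$, with all $c_j\ge0$ and with $c_j=1/j$ for $\ell\le j<2\ell$. So $d-W$ has nonnegative coefficients, and those of degrees $\ell,\ldots,2\ell-1$ are at least $R^{-\ell}$.

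Put $\phi=z^\ell+\cdots+z^{2\ell-1}$. It follows that
\begin{equation}\label{eq:pos}
\mbox{for } j\ge\ell,\mbox{ the coefficients of } z^j \mbox{ in } (d-W)/d \mbox{ and in } \phi/d \mbox{ are at least } R^{-j}.
\end{equation}
Splitting the sum at $\ell/2$ gives
\[
\sum_{j\le L}\frac{R^j}j\le\sqrt{2\ell}\,(1+\log\ell)+\frac{4\ell}{\log(2\ell)} .
\]
Thus $|W|_R=e^{o(L)}$, whereas $|\psi|_R$ decays exponentially in $L$. We fix $L$ so large that $|p-W|_R\le\frac14$. From now on, constants depend only on $k$ and $\theta$. Note that $|p|_{R_2}=O(1)$.

{\em Step 2: an exact polynomial identity.} By \eqref{eq:hyp}, $\rho(B)\le\theta$. Choose a positive $B'\ge B$ with $\rho(B')\le\theta^{3/4}$. A positive diagonal similarity makes the left and right Perron vectors of $B'$ equal, and then $\|B'\|=\rho(B')$. So we may assume that $\|B\|\le\theta^{3/4}$.

Let $\varepsilon=c/n$, where the constant $0<c\le1$ is so small that $\zeta=\varepsilon\phi\,\be^T(I-zB)^{-1}\be$ satisfies $|\zeta|_R\le\frac14$. Let the columns $q_1,\ldots,q_r$ of $Q$ be an orthonormal basis of the span of $\be$ and the range of $B$. Thus $r\le1+\rank B$ and $r\le n$. Put $G=Q^TBQ$ and
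\[
H=\begin{bmatrix}p+\zeta&-\varepsilon\phi\,\be^TQ\\-Q^T\be&I_r-zG\end{bmatrix}.
\]
Taking a Schur complement gives $\det H=p\det(I-zB)=f$. Apply Lemma \ref{lem:approx} with $\Xi=O(n)$ and $\delta=\varepsilon/(4n^2)$, and write
\[
K=H-\begin{bmatrix}y_0&y^T\\ \xi&Y\end{bmatrix}.
\]
The degree of $K$ is at most some integer $D=O(\log(2n))$, and we may take $D\ge2\ell$. Define the polynomials
\[
w_0=d-p-\zeta+y_0,\qquad w=\varepsilon\phi\,\be+Qy,
\]
and the matrix of order $n+1$
\[
\mathcal A(z)=z\begin{bmatrix}0&0\\0&B\end{bmatrix}+\frac1d\,\be\,[w_0,\ w^T]+\begin{bmatrix}0&0\\Q\xi&QYQ^T\end{bmatrix}.
\]
In $I-\mathcal A$, subtract the first row from all other rows, and then multiply it by $d$. This gives
\begin{equation}\label{eq:det}
d\,\det(I-\mathcal A)=\det\begin{bmatrix}d-w_0&-w^T\\-\be-Q\xi&I-zB-QYQ^T\end{bmatrix}=\det K=f.
\end{equation}
The middle equality holds because the matrix becomes block triangular, with diagonal blocks $K$ and $I$, when $Q$ is extended to an orthonormal basis.

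{\em Step 3: nonnegative terms of rank one.} The row $[w_0,w^T]/d$ is divisible by $z^\ell$. By \eqref{eq:pos} and the bounds on $p-W$, $\zeta$, $y_0$ and $y$, the coefficient of $z^j$ in each of its entries is at least $\frac14\varepsilon R^{-j}$ for $j\ge\ell$.

The last term of $\mathcal A$ equals $\sum_{i=1}^r\hat q_i\,m_i(z)^T$, where $\hat q_i=(0,q_i^T)^T$ has entries in $[-1,1]$. The entries of $m_i$ are polynomials of degree at most $D$, divisible by $z^\ell$, with $|\cdot|_R\le r\delta$. Put $\chi=r\delta\sum_{j=\ell}^DR^{-j}z^j$. Then
\[
\hat q_im_i^T+\chi\,\be\be^T=\tfrac12(\be+\hat q_i)(\chi\be+m_i)^T+\tfrac12(\be-\hat q_i)(\chi\be-m_i)^T,
\]
and all four factors on the right have nonnegative coefficients. Since $r^2\delta\le\varepsilon/4$, so does the row $a_0^T=[w_0,w^T]/d-r\chi\be^T$. Therefore
\[
\mathcal A(z)=z(0\oplus B)+\sum_{i=0}^{2r}b_i\,a_i(z)^T,\qquad a_i(z)=\sum_{j\ge\ell}a_{i,j}z^j,
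\]
with constant vectors $b_i\ge0$ and $a_{i,j}\ge0$. For $j>D$ we have $a_{i,j}=0$ if $i\ge1$, and $a_{0,j+\ell}=a_{0,j}/(2\ell)$.

{\em Step 4: linearization.} Regard $0\oplus B$ as a weighted digraph. For each $0\le i\le2r$ add a directed path $(i,1),\ldots,(i,D+\ell)$ of new vertices, with arcs of weight one. For old vertices $x$, add arcs $x\to(i,1)$ of weight $b_i(x)$ and $(i,j)\to x$ of weight $a_{i,j+1}(x)$. Finally add the arc $(0,D+\ell)\to(0,D+1)$ of weight $1/(2\ell)$. Let $A\ge0$ be the resulting matrix.

The block of $I-zA$ on the new vertices has determinant $d$, and its Schur complement is $I-\mathcal A(z)$. By \eqref{eq:det}, $\det(I-zA)=f$, so $A$ realizes $\La$. Each new vertex raises the rank by at most two. Hence $\rank A\le\rank B+2(2r+1)(D+\ell)$.
\end{proof}

We now combine Lemma \ref{lem:vote} and Proposition \ref{prop:complete}.

\vspace{3mm}
\begin{proof}[Proof of Theorems \ref{thm:gen} and \ref{thm:sqrt}]
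We first construct nonnegative realizations. Let $L$ be given by Proposition \ref{prop:complete}. Apart from the hypotheses on $\La$ in that proposition, we use only that
\begin{equation}\label{eq:used}
s_j>0\quad(j\le L),\qquad s_a^m\le J^{m-1}s_{am}\quad(m\ge2,\ am\le L)
\end{equation}
for a number $J\ge1$, and, for Theorem \ref{thm:sqrt}, that $s_j\ge\eta$ for $3\le j\le L$. Let $\Pi_a$ be the cyclic permutation matrix of order $a$. For nonnegative matrices $M_a$, numbers $\gamma_a\ge0$ and an integer $\nu\ge k$, put
\[
B=\bigoplus_{a=1}^LI_\nu\otimes\Pi_a\otimes\gamma_aM_a,\qquad\mbox{so that}\qquad \tr B^j=\sum_{a\mid j,\ a\le L}\nu a\gamma_a^j\,\tr M_a^j.
\]

For Theorem \ref{thm:gen}, let every $M_a$ be the matrix $M$ of Lemma \ref{lem:vote} with $m=L$ and order $n_0=q^{2L}$. Suppose that $\nu n_0\ge2J$. With $x_a=\nu an_0\gamma_a^a$, the equations $\tr B^j=s_j$ for $j\le L$ read
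\[
x_j=s_j-\sum_{am=j,\ m\ge2}\frac{x_a^m}{(\nu an_0)^{m-1}}.
\]
If $0\le x_a\le s_a$ for $a<j$, then by \eqref{eq:used} the sum is at most $s_j\sum_{m\ge2}2^{1-m}\le s_j$. So the equations have a solution with $0\le x_j\le s_j\le k$. In particular $\gamma_a\le(k/\nu)^{1/L}$, and
\[
\tr B^j\le\nu L^2\big(c_Ln_0(k/\nu)^{1/L}\big)^j.
\]
This is at most $\theta^j$ for all $j\ge L+1$ if $\nu=C_1n_0^{L(L+1)}$ with a large integer constant $C_1$. Choose the least $q$ for which $n_0^{L^2+L+1}\ge2J$. Then $B$ has order $O(J)$ and rank
\[
O(\nu n_0^{1-1/L})=O(J^{1-2\kappa}),\qquad 2\kappa=\frac1{L(L^2+L+1)}.
\]
Proposition \ref{prop:complete} gives a nonnegative realization of rank $O(J^{1-\kappa})$.

For Theorem \ref{thm:sqrt}, let $M_1$ be the matrix of Lemma \ref{lem:vote} with $m=2$ and with the least order $n_0=q^4\ge J$. Let $M_a=[1]$ for $a\ge2$. Put $\gamma_1=s_1/(\nu n_0)$ and $x_a=\nu a\gamma_a^a$ for $a\ge2$. Then $\tr B=s_1$ and $\tr B^2=x_2+s_1^2/(\nu n_0)$. By \eqref{eq:used}, the equation $\tr B^2=s_2$ gives $0\le x_2\le s_2$.

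Let $j\ge3$. The block $a=1$ contributes at most $\nu(c_2k/\nu)^j$ to $\tr B^j$. A block with $a\ge2$, $j=am$, $m\ge2$ and $0\le x_a\le k$ contributes at most $\nu L(k/\nu)^m$. If $\nu$ is a large constant depending on $k,\theta,\eta$, these contributions sum to at most $\min\{\eta,\theta^j\}$ for every $j\ge3$. So we can solve $\tr B^j=s_j$ successively for $x_j\in[0,k]$, $3\le j\le L$, and \eqref{eq:hyp} holds. Now $B$ has order $O(J)$ and rank $O(J^{1/2})$. Proposition \ref{prop:complete} gives a nonnegative realization of rank $O(J^{1/2}\log(2J))$.

Finally, let $\rho<1$ be close to $1$ and put $\La'=(1,\la_2/\rho,\la_3/\rho,\ldots)$. We used only finitely many inequalities. So the construction applies to $\La'$ with $\sqrt\theta$, $2J(\La)$ and $\eta/2$ in place of $\theta$, $J$ and $\eta$. If $A'$ is the resulting realization of $\La'$, then Lemma \ref{lem:ds} applied to $\rho A'$ gives the required positive doubly stochastic matrices. The remaining inequalities follow from Lemma \ref{lem:lower}.
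\end{proof}

\section{Examples}\label{sec:5}
We illustrate the two results.

\begin{example}\rm
For $t=6$, Theorem \ref{thm:sym} gives a list of at most $35$ nonzero numbers that has a symmetric nonnegative realization, but none of order less than $39$. At least four zeros must be added, which already gives the kind of example found lacking in \cite{LS18}. For general $t$, at least $\binom t2-2t+1$ zeros must be added.
\end{example}

\begin{example}\rm
For $0<\epsilon\le\frac13$ let
\[
\La_\epsilon=\big(1,\ {\rm i}\sqrt{(1-\epsilon)/2},\ -{\rm i}\sqrt{(1-\epsilon)/2}\big).
\]
Then $s_1=1$, $s_2=\epsilon$, and $\frac34\le s_j\le\frac32$ for $j\ge3$. Hence $J(\La_\epsilon)=1/\epsilon$, and every nonnegative realization has order at least $1/\epsilon$. By Theorem \ref{thm:sqrt}, with an absolute constant $C$,
\[
\epsilon^{-1/2}\le r(\La_\epsilon)\le C\epsilon^{-1/2}\log(1/\epsilon).
\]
So the exponent $1/2$ in Theorem \ref{thm:gen} is optimal already for three eigenvalues. The example also shows that a method for the low-rank problem cannot choose the rank from the number of eigenvalues and the spectral gap alone.
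\end{example}

\section{Concluding remarks}\label{sec:6}
We have shown that the Johnson--Laffey--Loewy bound has the right order of growth. For lists of bounded length with a fixed spectral gap, we have constructed positive doubly stochastic realizations whose rank is polynomially smaller than the least possible order. Their rank is optimal up to a logarithm when the power sums of degree at least three stay away from zero.

Several questions are not settled here. The best constant in the symmetric bound lies between $1/72$ and $1/2$. We do not know whether the logarithm in Theorem \ref{thm:sqrt} is needed. The exponent $\kappa$ obtained in Theorem \ref{thm:gen} is small, and we do not know the correct exponent when a power sum of degree at least three tends to zero. Finally, our construction is direct, has large constants, and gives no bound on the order of the doubly stochastic matrix. It identifies ranks at which solutions exist, but does not provide the Riemannian iteration asked for in \cite{WZB20}.

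\end{document}
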